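\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\LR}{\textnormal{\textsc{LR}}}
\DeclareMathOperator{\loss}{loss}

\title{Randomized Online Fair Division:\\
Asymptotically Tight Confidence Bounds for PROP1}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the approximation factor for proportionality up to one good
(PROP1) depends on the failure probability $\delta$ when indivisible goods are
allocated online to $n\ge2$ agents with nonnegative additive valuations. The
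adversary is non-adaptive, and the number of goods is unknown and unrestricted.
With $z=\max\{e,\frac1n\log\log(1/\delta)\}$, we prove that the optimal factor
is $\Theta((\log z)/z)$ for all $n$ and $\delta$, and that it is
$(1+o(1))(\log z)/z$ as $z\to\infty$, uniformly in $n$. In particular, a
sufficiently small constant factor is attainable with failure probability
doubly exponentially small in $n$, and no algorithm can improve the order of the
top exponent. One algorithm, which knows only $n$, attains the optimal order
for all $\delta$ at once. The leading constant is attained by an algorithm that
also knows $\delta$. We obtain the same formulas for deterministic algorithms on
$m$ goods, with $m$ in place of $\log(1/\delta)$. For fixed $n$, the optimal
deterministic factor is therefore $(1+o(1))\,n\log\log m/\log m$, which closes
a gap left by Du and Sun.
\end{abstract}

\section{Introduction}

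In online fair division, each good has to be given away before the next one is
seen~\cite{AAGW}. This makes even weak fairness requirements hard to meet.
Proportionality up to one good (PROP1)~\cite{CFS} can always be satisfied
offline, but no deterministic online algorithm guarantees a positive fraction
of it on inputs of unrestricted length~\cite{NT,DS}.

Randomization helps if the input is fixed in advance and a failure probability
$\delta>0$ is tolerated. For $\delta\le1/2$, independent uniform allocation
among $n$ agents has PROP1 factor $\Theta(1/\log(n/\delta))$~\cite{Choo}. Chen
and Long~\cite{CL} showed that a large number of agents need not cause any loss
in order. For large $n$, their Ordered Scale Quota algorithm guarantees the
factor
\[
 \frac{1-o(1)}{\frac{3+\sqrt5}{2}+\log(n/\delta)/(\log n)^{3/2}},
\]
which remains constant as long as $\log(1/\delta)=O((\log n)^{3/2})$. Cohen,
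Teh, and Wooldridge~\cite{CTW} obtained the factor
$\Omega(1/\log\log(n/\delta))$, which is better for very small $\delta$.

At $\delta=0$, no positive factor is possible~\cite[Lemma~2.1]{CL}. The constant
guarantee of Chen and Long must therefore break down at some confidence level,
whatever algorithm is used. We ask where this happens and how fast the optimal
factor decays afterwards. The breakdown occurs only when $\log\log(1/\delta)$
exceeds a linear function of $n$, and we determine the decay up to a factor
$1+o(1)$.

\subsection{Our Contributions}

All results concern $n\ge2$ agents with nonnegative additive valuations.
Logarithms are natural unless a base is shown. For $w>0$, put
\[
 z(n,w)=\max\left\{e,\frac{\log w}{n}\right\}.
\]

\paragraph{The optimal factor at every confidence level.}
Let $\alpha^*(n,\delta)$ be the best PROP1 factor that a randomized online
algorithm can guarantee with probability $1-\delta$ on every fixed input, and let
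$z=z(n,\log(1/\delta))$. For an absolute constant $c>0$, all $n\ge2$, and all
$\delta\in(0,1)$, we prove
\[
 c\,\frac{\log z}{z}\le\alpha^*(n,\delta)\le\frac{\log(6z)}{z},
 \qquad\text{and}\qquad
 \alpha^*(n,\delta)=(1+o(1))\frac{\log z}{z}\quad\text{as }z\to\infty
\]
(Corollary~\ref{cor:tight}). The error term is uniform in $n$. The first lower
bound is attained for all $\delta$ by one algorithm that knows only $n$. The
sharp constant uses knowledge of $\delta$ (Theorem~\ref{thm:main}).

Equivalently, the least worst-case failure probability $\delta^*(n,\alpha)$ for
the factor $\alpha$ satisfies
\[
 \log\log\frac1{\delta^*(n,\alpha)}=(1+o(1))\,\frac n\alpha\log\frac1\alpha
 \qquad\text{as }\alpha\to0,
\]
uniformly in $n$ (Corollary~\ref{cor:failure}).

For example, at $\delta=\exp(-e^n)$ we obtain a constant factor, where the
guarantee of~\cite{CTW} has order $1/n$ and that of~\cite{CL} is exponentially
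small. Whenever $\log\log(1/\delta)\ge n$, we improve the guarantee
of~\cite{CTW} for unrestricted inputs by a factor of order $n\log z$. This
improvement is unbounded even for two agents.

Our constant $c$ is small, so we do not improve the constant $(3-\sqrt5)/2$
of~\cite{CL} at polynomially small $\delta$. Unlike~\cite{CL}, we also make no
claim of ex-ante fairness.

\paragraph{The optimal deterministic factor.}
Let $\alpha^{\rm det}(n,m)$ be the best deterministic factor on inputs with at
most $m$ goods. The bounds above hold for $\alpha^{\rm det}(n,m)$ with
$z=z(n,m)$, and the algorithm does not need to know $m$
(Theorem~\ref{thm:det} and Corollary~\ref{cor:tight}). For fixed $n$, this gives
\[
 \alpha^{\rm det}(n,m)=(1+o(1))\frac{n\log\log m}{\log m}.
\]
Du and Sun~\cite{DS} had placed this quantity between $\Omega(1/\log(nm))$ and
$4n\log\log m/\log m$ for large $m$. Comparing our two results, tolerating
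failure probability $\delta$ on arbitrarily long inputs is worth asymptotically
as much as a promise that only $\log(1/\delta)$ goods will arrive.

\paragraph{Paper organization.}
Section~\ref{sec:model} fixes the notation. Section~\ref{sec:alg} gives the
deterministic algorithm and then builds the randomized algorithms on it.
Section~\ref{sec:lower} proves the matching limitations.

\subsection{Related Work}

\paragraph{Randomized online PROP1.}
Choo et al.~\cite{Choo} analyze uniform allocation, and Neoh and Teh~\cite{NT}
analyze uniform allocation among the agents with positive value. The algorithms
of~\cite{CL,CTW} keep a separate record for each agent and value scale, as do
ours. Cohen et al.~\cite{CTW} derive doubly exponential tails by extending an
argument from online correlated selection (see~\cite{OCS}). For a range of
$\delta$, they show that their bound is tight against a benchmark stronger than
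the proportional share, and they note that this leaves optimality for PROP1
unsettled. Our results show that the bound is not optimal for PROP1.

\paragraph{Deterministic online PROP1.}
Du and Sun~\cite{DS} normalize values by the running maximum and greedily
minimize a sum of exponentials, one per agent. We keep the normalization and the
greedy choice, but use a potential that couples the agents. The impossibility
proofs in~\cite{NT,DS} use two agents with nonzero values. Our adversary takes
from Neoh and Teh the idea of offering geometrically increasing goods to one
agent while repeatedly rescaling another. We replace the first agent by $n-1$
identical agents and choose the ratio so that the losses telescope exactly. This
gives the correct dependence on $n$ and the leading constant.

\paragraph{Carpooling and shattering.}
Our lottery uses the greedy carpool rule of Fagin and Williams~\cite{FW}, with
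a bound of the kind proved by Ajtai et al.~\cite{Ajtai}. Freezing the variables
of endangered constraints and repairing small clusters is Beck's approach to the
local lemma~\cite{Beck}, and the tree-counting argument that we use goes back to
Beck and Alon~\cite{Beck,Alon}. Ghaffari et al.~\cite{GHMN} develop
supermartingale criteria for such shattering arguments. In our setting the repair
must itself be online, and the dependency graph is directed and may have
unbounded in-degree. We prove the versions of these tools that we need.

\section{Model and Optimal Guarantees}\label{sec:model}

\subsection{Model and the realized PROP1 factor}

We identify the goods with their arrival times $1,\dots,m$. When good $t$
arrives, the algorithm sees the values $v_i(t)\ge0$ of all agents $i\in[n]$ and
irrevocably chooses a recipient. Valuations are additive. For the final
allocation $(A_1,\dots,A_n)$, write
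\[
 V_i=v_i([m]),\qquad U_i=v_i(A_i),\qquad
 b_i=\max_{t\notin A_i}v_i(t),\qquad \nu_i=\max_t v_i(t),
\]
where an empty maximum is zero. Note that $\nu_i\le U_i+b_i$. The \emph{realized
PROP1 factor} $\rho$ is the largest $\alpha\in[0,1]$ such that
$U_i+b_i\ge\alpha V_i/n$ for every $i$.

The input is fixed independently of the algorithm's random choices. We define
$\alpha^*(n,\delta)$ as the supremum of all $\alpha$ for which some randomized
online algorithm has $\Prb(\rho\ge\alpha)\ge1-\delta$ on every finite input.
Conversely, $\delta^*(n,\alpha)$ is the infimum over algorithms of the supremum
over inputs of $\Prb(\rho<\alpha)$. Finally, $\alpha^{\rm det}(n,m)$ is the
supremum of all $\alpha$ for which some deterministic online algorithm has
$\rho\ge\alpha$ on every input with at most $m$ goods. All implicit constants
below are absolute.

\subsection{Normalized values}

Put $\nu_{it}=\max_{u\le t}v_i(u)$ and $\nu_{i0}=0$. The \emph{normalized value}
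of good $t$ is $x_{it}=v_i(t)/\nu_{it}\in[0,1]$, with $0/0=0$. It is known at
time $t$ and depends only on the input. We write $x_i(S)=\sum_{t\in S}x_{it}$.
A \emph{suffix} is a set $\{u,\dots,m\}$ with $u\in[m]$.

\begin{lemma}[Suffix certificate]\label{lem:suffix}
Let $i$ be an agent, $T$ a set of goods, and $\kappa,H,\varepsilon\ge0$. If
\[
 x_i(T\cap J)\le\kappa\,x_i(T\cap J\cap A_i)+H+\varepsilon\,x_i(J)
\]
for every suffix $J$, then
$v_i(T)\le\kappa\,v_i(T\cap A_i)+H\nu_i+\varepsilon V_i$.
\end{lemma}

\begin{proof}
Multiply the inequality for $J=\{u,\dots,m\}$ by $\nu_{iu}-\nu_{i,u-1}\ge0$ and
sum over $u$. The multipliers sum to $\nu_i$, and those with $u\le t$ sum to
$\nu_{it}$. Since $x_{it}\nu_{it}=v_i(t)$, the claim follows.
\end{proof}

\section{Asymptotically Optimal PROP1 Guarantees}\label{sec:alg}

Throughout this section, a parameter $R\ge8$ determines
\begin{equation}\label{eq:kappa}
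 \lambda=\log R>2,\qquad \kappa=128\,nR\lambda>2048\,n.
\end{equation}
We write $h^+$ for the coordinatewise positive part of a vector $h$, and $e_i$
for a unit vector.

\subsection{A Crowding Potential and the Deterministic Guarantee}

\paragraph{High-level idea.}
Each agent has a nonnegative deficit. A good raises it by its normalized value,
and the recipient's deficit then falls by $\kappa$ times that value. We want a
deficit of $2n+k$ to require about $R^k$ goods. The potential $\sum_iR^{h_i}$ is
too steep for this purpose: if all deficits are equal, one good can multiply
$n-1$ of its terms by $R$. We therefore charge for crowding. Every agent whose
deficit exceeds a level multiplies the cost of that level by $R^2$, so serving a
single member of a crowd pays for the rise of all the others.

\paragraph{Formal description.}
For $h\in\mathbb R^n$, let $N_h(u)=|\{i:h_i>u\}|$ and
\[
 \Phi(h)=\lambda\int_{-\infty}^{\infty}R^{u}\bigl(R^{2N_h(u)}-1\bigr)\,du.
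\]
This function is nondecreasing in each coordinate, and $\Phi(0)=R^{2n}-1$. Also,
\begin{equation}\label{eq:phi}
 R^{\max_i h_i}\le\Phi(h)\le R^{2n+\max_ih_i},
 \qquad
 \Phi(h^+)\le\Phi(h)+R^{2n}.
\end{equation}
The first two bounds hold because $1\le N_h(u)\le n$ below $\max_ih_i$ and
$N_h(u)=0$ above it. The last holds because $N_{h^+}(u)=N_h(u)$ for $u\ge0$.

\begin{lemma}[One recipient pays for all]\label{lem:key}
Let $y\in\mathbb R^n$, $x\in[0,1]^n$, and
$G=\max_i\bigl(\Phi(y)-\Phi(y-\kappa x_ie_i)\bigr)$. Then
\[
 \Phi(y)-\Phi(y-x)\le\left(1-\frac1{2R}\right)G.
\]
\end{lemma}

\begin{proof}
Assume $x\ne0$, as the claim is otherwise trivial. Let $\mu$ be the measure on
$\mathbb R$ with density $\lambda R^{u+2N_y(u)}$. Put
$I_i=[y_i-\kappa x_i,y_i]$ and $\Gamma=\max_i\mu(I_i)>0$. Lowering $y_i$ by
$\kappa x_i$ reduces $N_y$ by one in the interior of $I_i$, so
$G=(1-R^{-2})\Gamma$. For a set $P$ of agents, define
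\[
 \loss(P)=\Phi(y)-\Phi\Bigl(y-\sum_{i\in P}x_ie_i\Bigr)
 =\int\bigl(1-R^{-2k_P(u)}\bigr)\,d\mu(u),
\]
where $k_P(u)=|\{i\in P:y_i-x_i\le u<y_i\}|$. The integrand is subadditive in
$P$. We may therefore bound $\loss([n])$ by partitioning the agents with $x_i>0$
and adding the losses of the parts.

\emph{Two estimates.}
The density of $\mu$ divided by $R^u$ is nonincreasing. Hence, for $0<a\le b$,
\begin{equation}\label{eq:strip}
 \mu[u-a,u]\le\frac{1-R^{-a}}{1-R^{-b}}\,\mu[u-b,u]
 \le\Bigl(\lambda a+\frac ab\Bigr)\mu[u-b,u].
\end{equation}
The second inequality uses $1-e^{-s}\le s$ and $1/(1-e^{-s})\le1+1/s$. Next, if
every $i\in P$ satisfies $p\le y_i\le q$ and $x_i\le a$, then
\begin{equation}\label{eq:shift}
 \loss(P)\le\mu[p-a,p]+(1-R^{-a})\,\mu[p,q].
\end{equation}
To see this, let $y'=y-\sum_{i\in P}x_ie_i$ and let $\mu'$ be the corresponding
measure. The two measures agree outside $[p-a,q]$, so
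$\loss(P)=\mu[p-a,q]-\mu'[p-a,q]$. Since $N_{y'}(u-a)\ge N_y(u)$, we have
$\mu'[p-a,q-a]\ge R^{-a}\mu[p,q]$, which gives~\eqref{eq:shift}. The same argument
applies to $p=-\infty$, in which case the first term is absent.

Put $\tau=\log_R\Gamma$ and $\sigma=\tau-2n-2$. Then
$\mu(-\infty,\sigma]\le R^{\sigma+2n}=\Gamma/R^2$. We divide the agents with
$x_i>0$ into three classes.

\emph{Agents with $y_i-\kappa x_i\le\sigma$.}
If this class is nonempty, let $i$ be a member with the largest $y_i$. Then
$(-\infty,y_i]\subseteq(-\infty,\sigma]\cup I_i$. By~\eqref{eq:shift} with
$p=-\infty$ and $a=1$, the loss of the whole class is at most
\[
 (1-R^{-1})(1+R^{-2})\Gamma\le(1-R^{-1}+R^{-2})\Gamma.
\]

\emph{Other agents with $\kappa x_i<1$.}
By~\eqref{eq:strip}, each of them satisfies
\[
 \loss(\{i\})\le\mu[y_i-x_i,y_i]\le(\lambda x_i+1/\kappa)\Gamma
 \le2\lambda\Gamma/\kappa.
\]

\emph{The remaining agents.}
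Here $\Gamma\ge\mu[y_i-1,y_i]\ge R^2(1-R^{-1})R^{y_i}\ge R^{y_i}$. Thus $I_i$ is
contained in $[\sigma,\tau]$, an interval of length $2n+2\le3n$.

Scan these agents in nonincreasing order of $y_i$ and form groups. The first
agent leads the first group. If $i$ is the current leader, the next agent $j$
joins her group when $y_j\ge y_i-\kappa x_i/2$ and $x_j\le2x_i$. Otherwise $j$
leads a new group. For the group led by $i$, apply~\eqref{eq:shift} with
$p=y_i-\kappa x_i/2$, $q=y_i$, and $a=2x_i$. Then apply~\eqref{eq:strip} with $u=p$
and $b=\kappa x_i/2$. The intervals $[p-b,p]$ and $[p,q]$ are the two halves of
$I_i$, so the loss of the group is at most
\[
 (2\lambda x_i+4/\kappa)\,\mu(I_i)\le(2\lambda x_i+2\lambda/\kappa)\Gamma.
\]

It remains to sum $x_i$ over the leaders. Split their sequence into maximal runs
in which each value $x_i$ is more than twice the preceding one. The sum over a run
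is at most twice its last term. If $i$ ends a run and $j$ is the next leader, then
$x_j\le2x_i$, and hence $y_j<y_i-\kappa x_i/2$. The upper halves of the intervals
$I_i$ of leaders who end runs are therefore disjoint subsets of $[\sigma,\tau]$.
Consequently, the values $x_i$ of all leaders sum to at most $12n/\kappa$.

The last two classes together thus lose at most
$26\lambda n\Gamma/\kappa\le\Gamma/(4R)$. As $R\ge8$,
\[
 \loss([n])\le\Bigl(1-\frac3{4R}+\frac1{R^2}\Bigr)\Gamma
 \le\Bigl(1-\frac1{2R}\Bigr)\Bigl(1-\frac1{R^2}\Bigr)\Gamma
 =\Bigl(1-\frac1{2R}\Bigr)G.\qedhere
\]
\end{proof}

For $z\ge e$, let $R(z)$ be the largest power of two not exceeding
$\max\{8,z/(\log z)^3\}$. This function is nondecreasing. For $R=R(z)$ and
$z\to\infty$,
\begin{equation}\label{eq:Rz}
 \lambda=(1-o(1))\log z,\qquad \kappa=O\bigl(nz/(\log z)^2\bigr).
\end{equation}

\begin{theorem}[Deterministic PROP1 guarantee]\label{thm:det}
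There is a deterministic online algorithm, knowing only $n$, with the following
guarantee. On every input with at most $m$ goods, $\rho=\Omega((\log z)/z)$, where
$z=z(n,m)$. Moreover, $\rho\ge(1-o(1))(\log z)/z$ as $z\to\infty$, uniformly in $n$
and the input.
\end{theorem}

\begin{proof}
Appending worthless goods does not change $\rho$, so assume that there are exactly
$m$ goods. Start with $h=0$. At time $t$, use $R=R_t:=R(z(n,t))$ and the
corresponding $\kappa=\kappa_t$ and $\Phi$. Set $y=h+(x_{it})_{i\in[n]}$, give the
good to an agent $i$ minimizing $\Phi(y-\kappa x_{it}e_i)$, and replace $h$ by
$(y-\kappa x_{it}e_i)^+$. By Lemma~\ref{lem:key} and~\eqref{eq:phi}, this step
raises $\Phi(h)$ by at most $R^{2n}$.

Consider a maximal period in which $R_t=R$ is constant, and let $h_{\max}$ be the
largest deficit at its start. After any time $t$ in this period, \eqref{eq:phi}
gives $R^{h_i}\le R^{2n}(R^{h_{\max}}+t)$, so
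\[
 h_i\le2n+1+\max\{h_{\max},\log_Rt\}.
\]
There are at most $\log_2R(z)$ periods, and $\log t\le n\,z(n,t)$. Hence every final
deficit is at most
\[
 H:=(2n+1)\log_2R(z)+n\sup_{e\le z'\le z}\frac{z'}{\log R(z')}.
\]
By the update rule, the final $h_i$ is at least
$x_i(J)-\kappa_m\,x_i(J\cap A_i)$ for every suffix $J$. Lemma~\ref{lem:suffix} now gives
\[
 V_i\le\kappa_mU_i+H\nu_i\le(\kappa_m+H)(U_i+b_i).
\]
The function $z/\log z$ is increasing and unbounded on $[e,\infty)$. Therefore
\eqref{eq:Rz} shows that $\kappa_m+H=(1+o(1))\,nz/\log z$ as $z\to\infty$. For bounded
$z$, we have $\kappa_m+H=O(n)$. This proves both claims.
\end{proof}

\subsection{The Lottery-and-Repair Algorithm}

\paragraph{High-level idea.}
Most goods are allocated by a lottery. If an agent has been very unlucky on a block
of her goods, the rest of that block is diverted to the deterministic rule. We give
that rule a limited memory, so that each of its decisions depends only on a cluster
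of earlier diverted goods. Its effective horizon is then the size of the cluster,
however long the input is. It tolerates clusters that are exponentially large in the
permitted deficit, and cluster sizes have an exponential tail. Together these two
facts give a doubly exponential failure probability.

\paragraph{Formal description.}
We describe one \emph{layer} $\LR(R,H)$, with parameters $R\ge8$ and $H\ge\kappa$.
A layer may reject a good. Section~\ref{sec:main} explains how rejected goods are
allocated, still at their arrival time. Put
\[
 \ell=\lceil H^4\rceil,\qquad
 \Lambda=25\log H,\qquad
 s_0=\lceil\log_2(2H^2)\rceil,\qquad
 L=R^{H-2n-1}.
\]
Since $H>2048n$, we have $n\ell\le H^5$.

\emph{Scales and blocks.}
Good $t$ has \emph{scale} $s\in\{0,1,\dots\}$ for agent $i$ if
$2^{-s-1}<x_{it}\le2^{-s}$. It has no scale for $i$ if $x_{it}=0$. For each pair
$(i,s)$, cut the goods of scale $s$ for $i$, in arrival order, into \emph{blocks} of
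$\ell$ goods. The last block may be shorter. Each good lies in at most $n$ blocks. Let
\[
 \beta_s=\min\{2(s+1)(s+2),\,2n\}.
\]
A block $B$ of scale $s$ has a counter $d_B$, initially zero, and is \emph{alarmed}
when $d_B>2\beta_s\Lambda$. A good is \emph{diverted} if one of its blocks is already
alarmed when it arrives. Otherwise it is \emph{regular}.

\emph{The lottery.}
Each pair $(i,s)$ has a credit $c_{is}$, initially zero. For a regular good $t$, let
$P_s$ be the set of agents for whom it has scale $s$. Draw at most one scale, choosing
each $s$ with $P_s\ne\emptyset$ with probability
\[
 p_s=\frac{|P_s|}{2n}+\frac1{2(s+1)(s+2)}.
\]
These probabilities sum to at most one. For $i\in P_s$, set $Z_{it}=1/p_s$ if $s$ is
drawn and $Z_{it}=0$ otherwise. Conditional on the past,
\begin{equation}\label{eq:Z}
 \E[Z_{it}]=1,\qquad 0\le Z_{it}\le\beta_s,\qquad |P_s|/p_s\le2n.
\end{equation}
Algorithm~\ref{alg:lr} specifies the recipient and the updates.

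\emph{Accounts and clusters.}
Each agent has one \emph{major account}, containing her goods of all scales $s<s_0$.
She also has a \emph{minor account} for each $s\ge s_0$, containing her goods of that
scale. The \emph{window} $W_a(t)$ consists of the last $\ell$ goods of account $a$
before time $t$, or all of them if there are fewer. Good $t$ \emph{consults} all $n$
major accounts and the minor accounts that contain it. Its \emph{predecessors} are the
goods in the windows $W_a(t)$ of these accounts. There are at most $2n\ell$ of them.
Blocks, accounts, windows, and predecessors all depend on the input alone.

The \emph{cluster} $C(t)$ of a diverted good $t$ is the smallest set that contains $t$
and all diverted predecessors of each of its members. A diverted good is
\emph{rejected} if $|C(t)|\ge L$, and is \emph{repaired} otherwise. Let $Y$ be the set
of regular goods and $X$ the set of repaired goods. If $u\in C(t)$, then
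$C(u)\subseteq C(t)$. Hence $C(t)\subseteq X$ for every $t\in X$.

\emph{The repair rule.}
If $x_{it}>0$, let $a(i,t)$ be the account of $i$ containing $t$. Set $\xi_{it}=x_{it}$
if this account is major and $\xi_{it}=1/\kappa$ if it is minor. For $C\subseteq X$ and
an account $a$ of agent $i$, define the deficit
\begin{equation}\label{eq:deficit}
 h_a^C(t)=\max_{1\le u\le t}\ \sum_{\substack{t'\in C\cap W_a(t)\\ t'\ge u}}
 \xi_{it'}\bigl(1-\kappa\ind\{t'\in A_i\}\bigr)\ \ge0.
\end{equation}
For a finitely supported vector $h$ indexed by the accounts, with major coordinates
$h_{\rm maj}\in\mathbb R^n$, put
\[
 \Psi(h)=\Phi(h_{\rm maj})+\sum_{a\text{ minor}}(R^{h_a}-1).
\]
Given $h$ and a diverted good $t$, let $y=h+\sum_{i:x_{it}>0}\xi_{it}e_{a(i,t)}$. The
\emph{greedy agent for $h$} is the agent with $x_{it}>0$ who maximizes
\[
 G_i=\Psi(y)-\Psi(y-\kappa\xi_{it}e_{a(i,t)}),
\]
with ties broken by smallest index. Such an agent exists because $t$ lies in a block.
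Her identity depends only on the coordinates of $h$ that $t$ consults.

\begin{algorithm}[ht]
\caption{One layer of Lottery and Repair, $\LR(R,H)$}\label{alg:lr}
\begin{algorithmic}[1]
\For{each arriving good $t$}
 \If{$t$ is regular}
  \State Draw a scale with the probabilities $p_s$, using fresh randomness.
  \If{a scale $s$ is drawn}
   \State Add $1/p_s$ to $c_{is}$ for every $i\in P_s$.
   \State Give $t$ to the first $j\in P_s$ with largest $c_{js}$, and set
          $c_{js}\gets(c_{js}-2n)^+$.
  \Else
   \State Give $t$ to agent $1$.
  \EndIf
  \State For each agent $i$ and her block $B\ni t$, if any, set
         $d_B\gets(d_B+1-2Z_{it})^+$.
 \ElsIf{$|C(t)|<L$}
  \State Give $t$ to the greedy agent for $h^X(t)$.
 \Else
  \State Reject $t$.
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

The layer is online, and it never uses the recipient of a rejected good. Once a block
is alarmed, its counter does not change again.

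\subsection{Analysis of One Layer}

We first bound the values of the regular and the repaired goods in every realization.
Probability enters only afterwards, to show that rejections are rare.

\begin{lemma}[Bounded credits]\label{lem:credit}
After every good, $c_{is}\le2n\beta_s$ for all $i$ and $s$.
\end{lemma}

\begin{proof}
Fix $s$, drop it from the notation, and put $f(k)=\beta k(2n-k)$. We show by induction
that $c(S):=\sum_{i\in S}c_i\le f(|S|)$ for every set $S$ of agents. Consider a step in
which $s$ is drawn and $j\in P$ receives the good. Let $c$ and $c'$ be the credits before
and after the step, and let $k=|S|$ and $r=|S\cap P|$.

Suppose that $j\notin S$. All members of $P$ get the same increment, so
$c(S\cap P)\le rc_j$. Hence
\[
 (r+1)c(S)\le r\,c(S\cup\{j\})+c(S\setminus P)
 \le rf(k+1)+f(k-r)=(r+1)\bigl(f(k)-\beta r\bigr).
\]
By~\eqref{eq:Z}, $c'(S)\le c(S)+\beta r\le f(k)$.

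Now suppose that $j\in S$. If $c'_j>0$, then $c'(S)\le c(S)+|P|/p-2n\le c(S)$. If
$c'_j=0$, the first case gives $c'(S)=c'(S\setminus\{j\})\le f(k-1)\le f(k)$. This
completes the induction, and $f(1)\le2n\beta$.
\end{proof}

\begin{lemma}[Regular goods]\label{lem:regular}
For every realization, agent $i$, and suffix $J$,
\[
 x_i(Y\cap J)\le8n\,x_i(Y\cap J\cap A_i)+128n+192\Lambda+x_i(J)/H.
\]
\end{lemma}

\begin{proof}
Let $J_s$ be the set of goods in $J$ of scale $s$ for $i$. It meets at most
$2+|J_s|/\ell$ blocks of the pair $(i,s)$, each in a final segment. The sum of
$1-2Z_{it}$ over the regular goods of such a segment is at most the final counter of the
block. This counter is at most $2\beta_s\Lambda+1\le3\beta_s\Lambda$. Therefore
\[
 |Y\cap J_s|\le2\sum_{t\in Y\cap J_s}Z_{it}+3\beta_s\Lambda\,(2+|J_s|/\ell).
\]
The credit updates and Lemma~\ref{lem:credit} give
$\sum_{t\in Y\cap J_s}Z_{it}\le2n|Y\cap J_s\cap A_i|+2n\beta_s$. Since $\beta_s\le2n$,
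\[
 |Y\cap J_s|\le4n|Y\cap J_s\cap A_i|+(4n+6\Lambda)\beta_s+6n\Lambda|J_s|/\ell.
\]
Multiply by $2^{-s}$ and sum over $s$, using $x_{it}\le2^{-s}\le2x_{it}$ on $J_s$. The
claim follows from $\sum_s2^{-s}\cdot2(s+1)(s+2)=32$ and $12n\Lambda/\ell\le1/H$.
\end{proof}

The next lemma shows that the repair rule behaves as if the cluster were its whole input.

\begin{lemma}[Cluster certificate]\label{lem:cluster}
If $t\in X$ and account $a$ contains $t$, then $h^X_a(t+1)\le H$.
\end{lemma}

\begin{proof}
\emph{One greedy step.}
Let $h\ge0$, let $u$ be a diverted good, and define $y$ and $G_i$ for this good as above.
Let $j$ be the greedy agent and put $G=G_j$. By Lemma~\ref{lem:key}, the major accounts
contribute at most $(1-1/(2R))G$ to $\Psi(y)-\Psi(h)$. A minor account $a(i,u)$ contributes
\[
 \frac{1-R^{-1/\kappa}}{1-R^{-1}}\,G_i\le\frac{2\lambda}{\kappa}\,G.
\]
There are at most $n$ such accounts, and $2n\lambda/\kappa\le1/(2R)$. Thus
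$\Psi(y)-\Psi(h)\le G$. Taking the positive part after the recipient's reduction changes
at most one coordinate, and adds at most $R^{2n}$ to the potential. Hence
\begin{equation}\label{eq:step}
 \Psi\bigl((y-\kappa\xi_{ju}e_{a(j,u)})^+\bigr)\le\Psi(h)+R^{2n}.
\end{equation}

\emph{Restriction to the cluster.}
Put $C=C(t)\subseteq X$ and follow $h^C(u)$ for $u=1,\dots,t+1$. When a good leaves a
window, the maximum in~\eqref{eq:deficit} cannot increase. So $h^C(u+1)\le h^C(u)$
whenever $u\notin C$.

If $u\in C$, all repaired predecessors of $u$ belong to $C$. Thus $h^C(u)$ and $h^X(u)$
agree on every account that $u$ consults, and the actual recipient $j$ of $u$ is also the
greedy agent for $h^C(u)$. By~\eqref{eq:deficit},
\[
 h^C(u+1)\le\Bigl(h^C(u)+\sum_{i:x_{iu}>0}\xi_{iu}e_{a(i,u)}
 -\kappa\xi_{ju}e_{a(j,u)}\Bigr)^+.
\]
Since $\Psi$ is nondecreasing and $\Psi(0)=R^{2n}-1$, inequality~\eqref{eq:step} yields
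\[
 R^{h^C_a(t+1)}\le\Psi(h^C(t+1))+1\le(|C|+1)R^{2n}\le2LR^{2n}\le R^H.
\]
Finally, $W_a(t+1)\subseteq W_a(t)\cup\{t\}$ and $t$ consults $a$. Hence
$X\cap W_a(t+1)\subseteq C$, and $h_a^X(t+1)=h_a^C(t+1)$.
\end{proof}

\begin{lemma}[Repaired goods]\label{lem:repaired}
For every realization, agent $i$, and suffix $J$,
\[
 x_i(X\cap J)\le2\kappa\,x_i(X\cap J\cap A_i)+H+1+4x_i(J)/H.
\]
\end{lemma}

\begin{proof}
Fix an account $a$ of $i$, and let $J_a$ be the set of its goods in $J$. Cover
$X\cap J_a$ as follows. While an uncovered good remains, take the last one, $t$, and add
the piece $W_a(t+1)\cap J$. The pieces are disjoint, and all except possibly the last one
chosen contain $\ell$ goods. Each is a final segment of its window. Applying
Lemma~\ref{lem:cluster} to every piece gives
\begin{equation}\label{eq:account}
 \sum_{t\in X\cap J_a}\xi_{it}
 \le\kappa\sum_{t\in X\cap J_a\cap A_i}\xi_{it}+H+\frac{H|J_a|}{\ell}.
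\end{equation}
In the major account, $\xi_{it}=x_{it}>2^{-s_0}\ge1/(4H^2)$, so the last term is at most
$4x_i(J_a)/H$. For the minor account of scale $s$, multiply~\eqref{eq:account} by
$\kappa2^{-s}$ to obtain
\[
 x_i(X\cap J_a)\le2\kappa\,x_i(X\cap J_a\cap A_i)+\kappa H2^{-s}
 +\frac{2\kappa H}{\ell}\,x_i(J_a).
\]
Since $\kappa\le H$, we have $\sum_{s\ge s_0}\kappa H2^{-s}\le1$ and
$2\kappa H/\ell\le4/H$. Summing over the accounts proves the lemma.
\end{proof}

It remains to bound the probability of rejection. Alarms are not independent, because one
alarm changes which later goods enter the lottery. A supermartingale handles this
dependence.

\begin{lemma}[Large clusters are rare]\label{lem:shatter}
On every fixed input, each good is rejected with probability at most $\exp(-L/H^{10})$.
\end{lemma}

\begin{proof}
\emph{Alarms in disjoint blocks.}
Fix blocks $B_1,\dots,B_k$ that are pairwise disjoint as sets of goods, where $B_j$
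belongs to the pair $(i_j,s_j)$. Fix also a good $u_j\in B_j$ for each $j$, and put
\[
 D_j=\frac1{2\beta_{s_j}}\sum_{u\in B_j\cap Y,\ u\ge u_j}(1-2Z_{i_ju}).
\]
If $Z\in[0,\beta]$ has mean one, convexity gives
$\E[e^{-Z/\beta}]\le1-(1-e^{-1})/\beta\le e^{-1/(2\beta)}$. Thus
$\E[e^{(1-2Z)/(2\beta)}]\le1$. Whether a good is regular is determined before its draw,
and each good contributes to at most one $D_j$. By~\eqref{eq:Z}, the exponential of the
sum of all contributions so far is a supermartingale. Hence $\E[\exp(\sum_jD_j)]\le1$, and
\[
 \Prb(D_j>\Lambda\text{ for all }j)\le e^{-k\Lambda}=H^{-25k}.
\]
If $B_j$ is ever alarmed, none of its later goods is regular, so $D_j>\Lambda$ for some
choice of $u_j$. A union bound over these choices gives
\begin{equation}\label{eq:alarms}
 \Prb(B_1,\dots,B_k\text{ are all eventually alarmed})\le(\ell H^{-25})^k.
\end{equation}

\emph{A large cluster yields many disjoint alarmed blocks.}
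Call two goods \emph{close} if they lie in blocks that intersect, possibly the same block.
Each good is close to at most $(n\ell)^2\le H^{10}$ goods. Draw an arc from $u$ to every
predecessor of every good close to $u$. This digraph is determined by the input and has
out-degree at most $2H^{15}$.

Suppose that $t$ is rejected, and let $k=\lceil L/H^{10}\rceil$. We choose
$t_1,\dots,t_k\in C(t)$, no two of them close, such that $t_1=t$ and each later one is an
out-neighbor of an earlier one. After $j<k$ choices, call a good \emph{covered} if it is
close to a chosen good. Then $t$ is covered, and at most $jH^{10}<L\le|C(t)|$ goods are
covered. So some path of predecessors within $C(t)$ leads from $t$ to an uncovered good.
The first uncovered good on this path is a valid choice for $t_{j+1}$.

Each $t_j$ is diverted, and therefore lies in an alarmed block. These $k$ blocks are
pairwise disjoint because no two of the chosen goods are close.

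\emph{Counting.}
The chosen goods span a tree rooted at $t$ in the fixed digraph. There are at most $4^k$
ordered rooted trees on $k$ vertices, at most $2H^{15}$ choices for each arc, and at most
$n$ choices of a block for each vertex. By~\eqref{eq:alarms},
\[
 \Prb(t\text{ is rejected})\le\bigl(8H^{15}n\ell H^{-25}\bigr)^k
 \le(8H^{-5})^k\le e^{-k}.\qedhere
\]
\end{proof}

\begin{proposition}[Guarantee of one layer]\label{prop:layer}
Let $R\ge8$ and $H\ge\kappa$, and put
\[
 H'=H+1+128n+4800\log H,\qquad F=R^{H-2n-6\log H}\ge R^{H/2}.
\]
Run $\LR(R,H)$ on a fixed input, and let $T=X\cup Y$ be the set of goods it allocates.
\begin{enumerate}
\item[(a)] In every realization,
 $v_i(T)\le2\kappa\,v_i(T\cap A_i)+H'\nu_i+5V_i/H$ for every $i$.
\item[(b)] With probability at least $1-e^{-F}$, every agent $i$ values the set of rejected
 goods at no more than $V_i/H$.
\end{enumerate}
\end{proposition}

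\begin{proof}
The bound $F\ge R^{H/2}$ follows from $H>2048n$. For (a), add the inequalities of
Lemmas~\ref{lem:regular} and~\ref{lem:repaired}, use $8n\le2\kappa$, and apply
Lemma~\ref{lem:suffix}.

For (b), the bound $\lambda>2$ gives $H^{10}\le R^{5\log H}$. Hence
$L/H^{10}\ge R^{\log H-1}F\ge2F\ge F+2\log H$. By Lemma~\ref{lem:shatter}, the expected
value of the rejected goods to agent $i$ is at most $H^{-2}e^{-F}V_i$. Markov's inequality
and a union bound over the at most $n\le H$ agents with $V_i>0$ finish the proof.
\end{proof}

\subsection{The Randomized PROP1 Guarantee}\label{sec:main}

A single layer tuned to $\delta$ gives the sharp constant. To avoid knowing $\delta$, we
pass the rejected goods through a sequence of increasingly tolerant layers.

\begin{theorem}[PROP1 at every confidence level]\label{thm:main}
Let $n\ge2$. For $\delta\in(0,1)$, write $z=z(n,\log(1/\delta))$.
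\begin{enumerate}
\item[(i)] There is a randomized online algorithm, knowing only $n$, such that for every
 fixed input and every $\delta\in(0,1)$,
 \[
  \Prb\left(\rho\ge c\,\frac{\log z}{z}\right)\ge1-\delta,
 \]
 where $c>0$ is an absolute constant.
\item[(ii)] There is a randomized online algorithm, knowing $n$ and $\delta$, such that for
 every fixed input,
 \[
  \Prb\left(\rho\ge(1-o(1))\frac{\log z}{z}\right)\ge1-\delta.
 \]
 The error term depends only on $z$ and tends to zero as $z\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts we use the fact that $\log F\ge nz$ implies $e^{-F}\le\delta$.

\emph{Part (i).}
For $j\ge1$, let $R_j=2^{j+2}$ and $H_j=128nR_j^2$, and let $\kappa_j,H_j',F_j$ be the
associated quantities. Note that $H_j\ge\kappa_j$. Run the layers $\LR(R_j,H_j)$ with
independent randomness. Layer $1$ receives the input. A good rejected by layer $j$ is
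handed immediately to layer $j+1$, which treats the goods it receives as its entire input.
The first good seen by any layer is regular, so every good is allocated after finitely
many layers.

Given $\delta$, let $k\ge1$ be the least index with $R_k^2\ge z/\log z$. Then
$R_k^2=O(z/\log z)$. Also $\log R_k\ge\frac14\log z$, because $z/\log z\ge\sqrt z$. Therefore
\[
 \log F_k\ge\tfrac12H_k\log R_k\ge nz.
\]
Conditioning on the randomness of the first $k-1$ layers fixes the input of layer $k$. The
total and the maximum value of any layer's input to agent $i$ are at most $V_i$ and $\nu_i$.
By Proposition~\ref{prop:layer}(b), with probability at least $1-\delta$ every agent $i$
values the goods rejected by layer $k$ at no more than $V_i/H_k$. On this event, summing
Proposition~\ref{prop:layer}(a) over the first $k$ layers gives
\[
 V_i\le2\kappa_kU_i+\nu_i\sum_{j\le k}H_j'+V_i\sum_{j\le k}\frac6{H_j}.
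\]
The numbers $H_j$ grow by a factor of four, so $\sum_{j\le k}H_j'=O(H_k)$ and
$\sum_j6/H_j<1/2$. Thus $V_i=O(H_k)(U_i+b_i)$ for all $i$, and
$\rho=\Omega(n/H_k)=\Omega((\log z)/z)$.

\emph{Part (ii).}
Take $R=R(z)$ and $H=\kappa+nz/\lambda$. Run $\LR(R,H)$ and give all rejected goods to
agent~$1$. Once $z$ exceeds an absolute constant, we have $H\le nz$ and $R\ge\log z$, so
\[
 2n+6\log H\le8n+6\log z\le\kappa.
\]
Hence $\log F\ge\lambda(H-\kappa)=nz$. By Proposition~\ref{prop:layer}, with probability at
least $1-\delta$ all agents satisfy
\[
 (1-6/H)V_i\le2\kappa U_i+H'\nu_i\le(2\kappa+H')(U_i+b_i).
\]
By~\eqref{eq:Rz}, $2\kappa+H'=(1+o(1))\,nz/\log z$ and $6/H=o(1)$, uniformly in $n$.
\end{proof}

\section{Limitations for Every Online Algorithm}\label{sec:lower}

We construct a finite family of inputs such that every deterministic algorithm fails on one
of its members. The length of the inputs limits deterministic algorithms. The size of the
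family limits randomized algorithms, by the averaging argument of Yao~\cite{Yao}.

\begin{theorem}[PROP1 failure probabilities]\label{thm:lower}
Let $n\ge2$, $\alpha\in(0,1]$, and $Q=(6/\alpha)^{n/\alpha}$. For every randomized online
algorithm, there is a fixed input with at most $Q$ goods on which
\[
 \Prb(\rho<\alpha)\ge2^{-Q}.
\]
In particular, every deterministic online algorithm has $\rho<\alpha$ on some input with at
most $Q$ goods. Both statements hold even if the number of goods is announced in advance.
\end{theorem}

\begin{proof}
Put $K=n/\alpha$, $k=\lfloor K\rfloor+1$, and $r=K/(n-1)>1$. It suffices to force
$V_i>K(U_i+b_i)$ for some $i$. We first describe a strategy that observes the recipients.

\emph{Episodes.}
Agents $1,\dots,n-1$ share one valuation $v$. Goods arrive in episodes of at most $k$ goods.
The $j$th good of an episode has value $r^{j-k}\le1$ under $v$. Agent $n$ values every good
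of the episode at
\[
 w=1+\frac{KP}{k-K},
\]
where $P$ is her total value for the goods of earlier episodes. The episode is
\emph{completed} as soon as agent $n$ receives a good.

If she receives none of the $k$ goods, the input ends. In that case $U_n+b_n\le P+w$ and
$V_n\ge kw>K(P+w)$, so $\rho<\alpha$.

\emph{Progress in a completed episode.}
Let $D$ be the $v$-value of all goods so far minus $r\sum_{i<n}U_i$. If an episode is
completed at its $j$th good, its first $j-1$ goods went to agents $1,\dots,n-1$. The episode
therefore increases $D$ by
\[
 \sum_{u=1}^{j}r^{u-k}-r\sum_{u=1}^{j-1}r^{u-k}=r^{1-k},
\]
regardless of $j$. End the input after $\lfloor Kr^{k-1}\rfloor+1$ completed episodes, so
that $D>K$. Let $i<n$ be an agent with the smallest $U_i$. Since $b_i\le1$,
\[
 K(U_i+b_i)\le r\sum_{i'<n}U_{i'}+K=V_i-D+K<V_i.
\]
Again $\rho<\alpha$.

\emph{The number of goods.}
We have $r\le2/\alpha$, and $(K+1)^2\le3^K$ because $K\ge2$. The number of goods is thus at most
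\[
 k\,(Kr^{k-1}+1)\le(K+1)^2r^K\le(6/\alpha)^K=Q.
\]
Append worthless goods to make the length exactly $\lfloor Q\rfloor$. This length can be
announced in advance.

\emph{Fixed inputs.}
The strategy depends only on which of the earlier goods went to agent $n$. It can therefore
produce at most $2^Q$ inputs, and this family does not depend on the algorithm. For every
random tape, the algorithm has $\rho<\alpha$ on at least one member of the family. The failure
probabilities of the members thus sum to at least one, so one of them is at least $2^{-Q}$.
\end{proof}

\begin{corollary}[Optimal PROP1 factors]\label{cor:tight}
Let $n\ge2$. Let either $\alpha_{\rm opt}=\alpha^*(n,\delta)$ and $z=z(n,\log(1/\delta))$ with
$\delta\in(0,1)$, or $\alpha_{\rm opt}=\alpha^{\rm det}(n,m)$ and $z=z(n,m)$ with $m\ge1$.
Then, for an absolute constant $c>0$,
\[
 c\,\frac{\log z}{z}\le\alpha_{\rm opt}\le\frac{\log(6z)}{z}.
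\]
Moreover, $\alpha_{\rm opt}=(1+o(1))(\log z)/z$ as $z\to\infty$, uniformly in $n$.
\end{corollary}

\begin{proof}
In view of Theorems~\ref{thm:det} and~\ref{thm:main}, only the upper bound remains. It exceeds
one when $z=e$, so assume $z>e$. If a factor $\alpha>0$ is attainable, Theorem~\ref{thm:lower}
gives $\log(1/\delta)\le Q$ in the randomized case and $m\le Q$ in the deterministic case.
Either way,
\[
 z\le\frac1\alpha\log\frac6\alpha.
\]
If $\alpha\ge1/z$, this implies $\alpha\le\log(6z)/z$. If $\alpha<1/z$, that bound is immediate.
\end{proof}

\begin{corollary}[Optimal failure probability]\label{cor:failure}
As $\alpha\to0$, uniformly in $n\ge2$,
\[
 \log\log\frac1{\delta^*(n,\alpha)}=(1+o(1))\,\frac n\alpha\log\frac1\alpha.
\]
In particular, for every sufficiently small fixed $\alpha>0$, the quantity
$\log\log(1/\delta^*(n,\alpha))$ grows linearly in $n$.
\end{corollary}

\begin{proof}
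Theorem~\ref{thm:lower} bounds the left-hand side by $(n/\alpha)\log(6/\alpha)$. Conversely,
fix $\varepsilon\in(0,1)$, and put $z=(1-\varepsilon)\alpha^{-1}\log(1/\alpha)$ and
$\delta=\exp(-e^{nz})$. As $\alpha\to0$, the factor in Theorem~\ref{thm:main}(ii) is
$(1-o(1))\alpha/(1-\varepsilon)$. This is at least $\alpha$ once $\alpha$ is small in terms of
$\varepsilon$ alone. Then $\delta^*(n,\alpha)\le\delta$, and the left-hand side is at least $nz$.
\end{proof}

\section{Conclusion}

For additive goods and a non-adaptive adversary, we determined the optimal high-probability
PROP1 factor up to an absolute constant for all $n$ and $\delta$, and up to a factor $1+o(1)$
whenever it tends to zero. A constant guarantee, which Chen and Long obtained for
$\log(1/\delta)=O((\log n)^{3/2})$, is possible exactly when $\log(1/\delta)\le e^{O(n)}$. The
same formulas describe deterministic algorithms on $\log(1/\delta)$ goods.

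Three questions remain open. We do not know the largest constant factor that allows a failure
probability doubly exponentially small in $n$. We also do not know whether the leading constant
can be attained without knowledge of $\delta$. Finally, it would be interesting to decide whether
the optimal trade-off is compatible with exact ex-ante envy-freeness.

\begin{thebibliography}{99}
\small

\bibitem{Ajtai}
M.~Ajtai, J.~Aspnes, M.~Naor, Y.~Rabani, L.~J. Schulman, and O.~Waarts.
Fairness in scheduling. \emph{Journal of Algorithms}, 29(2):306--357, 1998.

\bibitem{AAGW}
M.~Aleksandrov, H.~Aziz, S.~Gaspers, and T.~Walsh.
Online fair division: Analysing a food bank problem. In \emph{IJCAI}, 2015.

\bibitem{Alon}
N.~Alon. A parallel algorithmic version of the local lemma.
\emph{Random Structures \& Algorithms}, 2(4):367--378, 1991.

\bibitem{Beck}
J.~Beck. An algorithmic approach to the Lov\'asz local lemma.~I.
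\emph{Random Structures \& Algorithms}, 2(4):343--365, 1991.

\bibitem{CL}
T.~Chen and J.~Long. Randomized online fair division: High-probability and expected realized
fairness. arXiv:2609.23577, 2026.

\bibitem{Choo}
D.~Choo, W.~Fu, D.~Khu, T.~Y. Neoh, T.-Y. Poon, and N.~Teh.
Approximate proportionality in online fair division. arXiv:2508.03253, 2025.

\bibitem{CTW}
S.~Cohen, N.~Teh, and M.~Wooldridge.
Online fair division under an oblivious adversary. arXiv:2609.28333, 2026.

\bibitem{CFS}
V.~Conitzer, R.~Freeman, and N.~Shah. Fair public decision making. In \emph{EC}, 2017.

\bibitem{DS}
Y.~Du and A.~Sun. Online fair division: Pushing the frontier of approximate proportionality.
arXiv:2609.13650, 2026.

\bibitem{FW}
R.~Fagin and J.~H. Williams. A fair carpool scheduling algorithm.
\emph{IBM Journal of Research and Development}, 27(2):133--139, 1983.

\bibitem{OCS}
R.~Gao, Z.~He, Z.~Huang, Z.~Nie, B.~Yuan, and Y.~Zhong.
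Improved online correlated selection. In \emph{FOCS}, 2021.

\bibitem{GHMN}
M.~Ghaffari, M.~M. Halld\'orsson, Y.~Maus, and A.~Nolin.
Robust shattering arguments. arXiv:2606.27847, 2026.

\bibitem{NT}
T.~Y. Neoh and N.~Teh. Closing gaps in online fair division. arXiv:2609.05310, 2026.

\bibitem{Yao}
A.~C.-C. Yao. Probabilistic computations: Toward a unified measure of complexity.
In \emph{FOCS}, 1977.

\end{thebibliography}
\end{document}
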